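# EXACT FINITE-TIME NEGOTIATION BETWEEN DYNAMICAL SYSTEMS BY STEP-SIZE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking horizon preference agreement algorithm of Zelazo, Bürger, and Allgöwer lets integrator agents with quadratic costs negotiate a common terminal state while they move. Its original analysis guarantees approximate agreement on trees. We prove that the unmodified algorithm reaches exact agreement on every connected graph, for all positive weights and all sufficiently long horizons, under a suitable step-size rule. The step-sizes are bounded and nonnegative, and they depend only on the graph, the weights, and the horizon. The cost exceeds the centralized optimum by an amount that is exponentially small in the horizon, of the best worst-case order available to an exact rule. For $n$ agents and almost all weights, $n(n-1)/2$ communication rounds suffice once the horizon exceeds an explicit bound. If the control weights may vary with time, then for almost all weights no exact rule uses fewer rounds. The proofs rest on two results of Cayley–Hamilton type for sequences of noncommuting matrices.

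**Key words.** distributed optimization, finite-time consensus, dual decomposition, deadbeat control, matrix products

**AMS subject classifications.** 93A14, 93B05, 90C20, 15A24

## 1. Introduction.

A team of agents that must meet by a deadline has to decide where to meet and how to get there. When each agent has its own objective, the first question calls for a distributed optimization algorithm, whose iterations use up time needed for the second.

Several ways of combining negotiation and motion have been studied. In [4] the meeting point is negotiated before the agents move. Receding horizon schemes repeat the negotiation along the trajectory [7, 1]. In continuous time, dual dynamics can meet a prescribed deadline by means of gains that become unbounded [9]. The *shrinking horizon preference agreement* (SHPA) algorithm of Zelazo, Bürger, and Allgöwer [12] performs one dual gradient step per physical step, and its only design parameter is a scalar step-size. Switching communication is considered in [13].

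The main result of [12] represents SHPA on a tree, together with its errors, as linear time-varying systems. It yields agreement within a tolerance $\delta$ over a horizon of order $\ln(1/\delta)$. The authors did not expect exact agreement in finitely many steps, and they examined the optimality gap by simulation [12, sections 4–5].

For a *fixed* matrix, finite termination is well understood. Step-sizes equal to the reciprocals of the nonzero Laplacian eigenvalues give exact consensus [8, 3], and the consensus value can also be recovered from stored iterates [10]. The controllability of the underlying bilinear system is studied in [11]. These methods work with polynomials in one matrix. In SHPA the weighted Laplacian changes at every step, and for heterogeneous agents the successive matrices generally do not commute. A mode removed at one step is then excited again at the next.

This paper shows that scalar step-sizes nevertheless give $\delta=0$, on every connected graph and for all positive weights, when the horizon is long enough. We also determine the best worst-case order of the optimality gap among exact rules. If a limiting weighted Laplacian has distinct eigenvalues, as it does for almost all weights, then the required horizon is explicit and the negotiation ends after $n(n-1)/2$ rounds. We prove that this many rounds are necessary for almost all time-dependent control weights. As in [12], the step-sizes are designed offline from the graph and the weights. Preferences and initial states are not used in the design.

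Section 2 recalls the problem and the algorithm. Section 3 states the main theorem and constructs the rules. Their cost and communication are analyzed in section 4. An example follows in section 5 and concluding remarks in section 6. The two matrix theorems are proved in the appendices.

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. The graph $\mathcal G$ is undirected and connected, with $n\ge2$ nodes and incidence matrix $E$. We put
$$m=n-1,\qquad N=m(m+1)/2=n(n-1)/2 .$$
For a positive diagonal matrix $D$, we regard $E'DE$ as an operator on the $m$-dimensional space $\mathcal R=\operatorname{range}E'$, where it is positive definite. "Almost all" refers to Lebesgue measure.

## 2. The agreement problem and the SHPA algorithm.

Agent $i$ has scalar dynamics $x_i(t+1)=x_i(t)+u_i(t)$, a preference $\xi_i$, and weights $q_i,r_i>0$. Starting from $x(0)=x_0$, the team seeks to minimize
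$$J=\frac12\sum_{t=0}^{T-1}\sum_{i=1}^n\Big(q_i(x_i(t+1)-\xi_i)^2+r_iu_i(t)^2\Big)\quad\text{subject to}\quad E'x(T)=0. \tag{2.1}$$
The optimal value is denoted by $J^*$.

**Algorithm 1 (SHPA [12]).** Set $\mu(0)=\mu_0$. For $t=0,\dots,T-1$:

1. Each agent $i$ computes the plan from $x_i(t)$ that minimizes its remaining cost plus $[E\mu(t)]_i\,x_i(T)$. Let $\hat x_i^t(T)$ be its planned terminal state.
2. Each agent applies the first control of its plan.
3. With $e(t)=E'\hat x^t(T)$, the multiplier becomes $\mu(t+1)=\mu(t)+\alpha(t)e(t)$.

The vector $e(t)\in\mathcal R$ is the *predicted disagreement*, and $E'x(T)=e(T-1)$. A *rule* is a real sequence $\alpha(0),\dots,\alpha(T-2)$. It is *exact* if $E'x(T)=0$ for all data $(x_0,\xi,\mu_0)$. Round $t$ is *active* if $\alpha(t)\ne0$. Only active rounds require communication.

**2.1. Disagreement dynamics.** Take the planned states as the decision variables. With $s$ steps remaining, the subproblem of agent $i$ has a positive definite, irreducible tridiagonal Hessian $H_i(s)$. The planned terminal state is affine in $[E\mu]_i$ with slope $-d_i(s)$, where $d_i(s)=[H_i(s)^{-1}]_{ss}$.

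The single-agent computation in [12, Theorem 3.1 and (3.8)] gives $d_i(s)=P_i(s)/q_i$, where
$$P_i(0)=0,\qquad P_i(s+1)=\frac{q_i+r_iP_i(s)}{q_i+r_i+r_iP_i(s)} .$$
Define $\rho_i\in(0,1)$ by $r_i/q_i=\rho_i/(1-\rho_i)^2$, and let $\rho=\max_i\rho_i$. Induction gives
$$d_i(s)=d_i(\infty)\,\frac{1-\rho_i^{2s}}{1+\rho_i^{2s+1}},\qquad d_i(\infty)=\frac{1-\rho_i}{q_i}. \tag{2.2}$$
For $1\le s\le\infty$ put $D_s=\operatorname{diag}\{d_i(s)\}$ and $L_s=E'D_sE$. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $L_\infty$. For trees, the first assertion below is [12, Theorem 4.6].

**LEMMA 2.1.** *For $0\le t\le T-2$,*
$$e(t+1)=\big(I-\alpha(t)L_{T-t-1}\big)e(t). \tag{2.3}$$
*The $L_s$ increase with $s$, and $\|L_\infty-L_s\|\le2\rho^{2s}\lambda_m$. For $s\ge2$, the operator $G_s=L_{s-1}^{-1}-L_s^{-1}\succeq0$ satisfies*
$$c_1\rho^{2s}\le\|G_s\|\le c_2\rho^{2s}, \tag{2.4}$$
*where $c_1,c_2>0$ depend only on the graph and the weights.*

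*Proof.* If the multiplier is held fixed, the tail of each plan remains optimal after its first control is applied, so the planned terminal state is unchanged. Adding $\alpha(t)e(t)$ to the multiplier then moves this state by $-\alpha(t)D_{T-t-1}Ee(t)$. This proves (2.3).

By (2.2), $0\le d_i(\infty)-d_i(s)\le2\rho^{2s}d_i(\infty)$, and
$$d_i(s)-d_i(s-1)=\frac{d_i(\infty)(1+\rho_i)(1-\rho_i^2)\,\rho_i^{2s-2}}{(1+\rho_i^{2s-1})(1+\rho_i^{2s+1})}>0 .$$
No row of $E$ vanishes, so $\|L_s-L_{s-1}\|$ lies between two positive multiples of $\rho^{2s}$. Now use $G_s=L_{s-1}^{-1}(L_s-L_{s-1})L_s^{-1}$ and $L_1\preceq L_s\preceq L_\infty$. ∎

The data $x_0=\xi$, $\mu_0=0$ give $e(0)=E'\xi$, an arbitrary element of $\mathcal R$. A rule is therefore exact if and only if the product of the factors in (2.3) is zero.

## 3. Exact step-size rules.

With $\lambda_0=0$, define the relative eigenvalue separation
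$$\beta=\min_{1\le j\le m}(\lambda_j-\lambda_{j-1})/\lambda_m\in[0,1]. \tag{3.1}$$
The main result is the following.

**THEOREM 3.1.** *Let $\mathcal G$ be connected and $q_i,r_i>0$. There are an integer $T_0$ and constants $c,C>0$, depending only on the graph and the weights, such that the following hold for every $T\ge T_0$.*

(i) *There is an exact rule with $0\le\alpha(t)\le2/\lambda_1$ and fewer than $T_0$ active rounds such that, for all data,*
$$0\le J-J^*\le C\rho^{2T}\|e(0)\|^2 .$$

(ii) *Every exact rule has $J-J^*\ge c\rho^{2T}\|e(0)\|^2$ for some data with $e(0)\neq0$.*

(iii) *If $\beta>0$, one may take*
$$T_0=N+\left\lceil\frac{m\ln(32/\beta)+\ln2}{2\ln(1/\rho)}\right\rceil, \tag{3.2}$$
*and the rule in* (i) *can be chosen so that $\alpha(t)=0$ and $e(t)=0$ for $t\ge N$. The condition $\beta>0$ holds for all weights on a path, and for almost all weights on any connected graph.*

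On a tree, the multiplier error $\epsilon(t)$ of [12, Theorem 4.2] satisfies $e(t)=-L_{T-t}\epsilon(t)$ [12, (4.11)]. It is thus also driven to zero, even in the instances identified in [12] where no rule makes it decrease uniformly.

Exactness follows from two statements about general $m\times m$ matrices. In both, $L$ is symmetric positive definite, and $\lambda_j$ and $\beta$ refer to its spectrum.

**THEOREM 3.2.** *Suppose $\beta>0$. If real matrices $A_1,\dots,A_N$ satisfy $\|A_s-L\|\le(\beta/32)^m\lambda_m$, then there are $a_1,\dots,a_N\in[0,2/\lambda_1]$ with*
$$(I-a_NA_N)\cdots(I-a_1A_1)=0 .$$

**THEOREM 3.3.** *Let $A_1,A_2,\dots$ be real symmetric matrices converging to $L$, whose eigenvalues may be repeated. Then there are an integer $b$ and $a_1,\dots,a_b\in[0,2/\lambda_1]$ with*
$$(I-a_bA_b)\cdots(I-a_1A_1)=0 .$$

The proofs are given in Appendices A and B. We also need a fact about generic weighted Laplacians.

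**LEMMA 3.4.** *Let $D=\operatorname{diag}\{d_i\}$ have positive entries that are algebraically independent over $\mathbb Q$. Then $E'DE$ has distinct eigenvalues on $\mathcal R$. For each eigenvector $v\in\mathcal R$, all entries of $Ev$ are nonzero.*

*Proof.* The characteristic polynomial on $\mathcal R$ is
$$\chi(\lambda,d)=\lambda^{-1}\det(\lambda I-EE'D)=\sum_{S\subsetneq\{1,\dots,n\}}(-1)^{|S|}\det[EE']_{S,S}\,\lambda^{m-|S|}\prod_{i\in S}d_i .$$
All the minors in this sum are positive because $\mathcal G$ is connected.

Suppose $\chi=\chi_1\chi_2$ in $\mathbb Q[\lambda,d]$, with both factors monic and of positive degree in $\lambda$. They are homogeneous and $\chi(0,d)\not\equiv0$, so each involves some $d_i$. Since $\chi$ has degree one in every $d_i$, the index sets $S_1,S_2$ that they involve partition $\{1,\dots,n\}$. The product $\prod_{i\in S_j}d_i$ divides a monomial of $\chi$, and hence one of $\chi_j$. Thus $m\ge|S_1|+|S_2|=n$, a contradiction. By Gauss's lemma, $\chi$ is irreducible over $\mathbb Q(d)$. Its roots are therefore simple and have degree $m$ over that field.

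Let $v$ have eigenvalue $\lambda$. Then $y=Ev\ne0$ satisfies $EE'Dy=\lambda y$. If $y_i=0$, this equation persists when $d_i$ is varied, so $\lambda$ is a root of $\partial\chi/\partial d_i$. That polynomial is nonzero and has degree less than $m$ in $\lambda$, which is impossible. ∎

*Proof of Theorem* 3.1: *construction of the rules.* Suppose first that $\beta>0$, and define $T_0$ by (3.2). By Lemma 2.1, the operators $L_{T-1},\dots,L_{T-N}$ are within $(\beta/32)^m\lambda_m$ of $L_\infty$. Theorem 3.2 supplies $\alpha(0),\dots,\alpha(N-1)$ such that $e(N)=0$ for all data. Set the later step-sizes to zero.

If $\beta=0$, apply Theorem 3.3 to $A_s=L_s$ and transpose the identity to obtain
$$(I-a_1L_1)\cdots(I-a_bL_b)=0 .$$
Put $T_0=m+b+1$ and choose
$$\alpha(t)=1/\lambda_{t+1}\quad(0\le t<m),\qquad \alpha(T-1-s)=a_s\quad(1\le s\le b), \tag{3.3}$$
with all other step-sizes zero. The last $b$ factors in (2.3) multiply to zero, so the rule is exact.

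On a path, $L_\infty$ is an irreducible symmetric tridiagonal matrix, so $\beta>0$. In general, $(q_i,r_i)\mapsto(d_i(\infty),\rho_i)$ is a diffeomorphism. The $d_i(\infty)$ are therefore algebraically independent for almost all weights, and Lemma 3.4 gives $\beta>0$. The cost estimates are proved in section 4. ∎

Exact agreement does not depend on the integrator model.

**COROLLARY 3.5.** *Let the agents be controllable linear time-invariant systems, possibly different, with states in $\mathbb R^\nu$ and positive definite weights $Q_i,R_i$. Then Algorithm 1, with $E\otimes I_\nu$ in place of $E$, has an exact rule for every sufficiently large $T$.*

*Proof.* The planned terminal state of agent $i$ is affine in its multiplier $\gamma$, with a symmetric slope $-D_i(s)$. Here $-\frac12\gamma'D_i(s)\gamma$ is the value of its subproblem with zero initial state and preference. Waiting at the origin costs nothing, so $D_i(s)$ is nondecreasing. The terminal state cost gives $D_i(s)\preceq Q_i^{-1}$, and controllability gives $D_i(s)\succ0$ for $s\ge\nu$.

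The corresponding $L_s$ therefore converge to a positive definite operator on $\mathcal R\otimes\mathbb R^\nu$. The proof of (2.3) is unchanged, and Theorem 3.3 applies as above. ∎

## 4. Performance and communication analysis.

Under an exact rule the trajectory is feasible for (2.1), so its cost can be compared directly with $J^*$. The difference has a closed form.

**THEOREM 4.1.** *Every SHPA trajectory with $E'x(T)=0$ satisfies*
$$J-J^*=\frac12\sum_{t=0}^{T-2}e(t)'G_{T-t}\,e(t). \tag{4.1}$$

*Proof.* With $s$ steps remaining, let $g_s(x,\mu)$ be the sum of the values of the agents' subproblems, and let $V_s(x)$ be the optimal cost under the terminal constraint. Strong duality gives $V_s(x)=\max_\mu g_s(x,\mu)$. The function $g_s(x,\cdot)$ is quadratic. Its gradient is the predicted disagreement, and its Hessian is $-E'D_sE$.

Put $s=T-t$. As in the proof of (2.3), applying the first control at a fixed multiplier preserves the predicted disagreement. For $s\ge2$, therefore,
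$$\begin{aligned}V_s(x(t))&=g_s(x(t),\mu(t))+\tfrac12e(t)'L_s^{-1}e(t),\\ V_{s-1}(x(t+1))&=g_{s-1}(x(t+1),\mu(t))+\tfrac12e(t)'L_{s-1}^{-1}e(t).\end{aligned}$$
The two values of $g$ differ by the stage cost $j(t)$. Hence
$$j(t)+V_{s-1}(x(t+1))-V_s(x(t))=\tfrac12e(t)'G_se(t).$$
Since $e(T-1)=0$, we also have $j(T-1)=V_1(x(T-1))$. Summing over $t$ proves (4.1). ∎

*Proof of Theorem* 3.1: *cost estimates.* All terms of (4.1) are nonnegative. Keep the term $t=0$ and choose $e(0)$ to be a leading eigenvector of $G_T$. Then (2.4) gives (ii).

For (i), each factor in (2.3) has norm at most $2\lambda_m/\lambda_1$. If $\beta>0$, only the first $N$ terms of (4.1) can be nonzero, and each is $O(\rho^{2T})\|e(0)\|^2$.

For the rule (3.3), the same estimate holds for the first $m$ terms. Moreover $\prod_j(I-L_\infty/\lambda_j)=0$, so Lemma 2.1 gives $\|e(m)\|=O(\rho^{2T})\|e(0)\|$. At most $b$ active rounds follow, and $\sum_s\|G_s\|<\infty$. The remaining terms thus total $O(\rho^{4T})\|e(0)\|^2$. ∎

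We next ask whether $N$ rounds are needed. For this purpose, let the control applied with $s$ steps remaining have weight $r_i(s)>0$. The definitions of $d_i(s)$ and $L_s$ through the Hessian, and the proof of (2.3), remain valid.

**THEOREM 4.2.** *Fix a connected graph and a horizon $T$. For almost all weights $q_i$, $r_i(s)$, $1\le s\le T$, every exact rule has at least $N$ active rounds. Conversely, for $T=N+1$, an exact rule exists on a nonempty open set of such weights.*

*Proof.* Assume that the weights are algebraically independent over $\mathbb Q$. The number $d_i(s)$ is a rational function of $q_i,r_i(1),\dots,r_i(s)$. The weight $r_i(s)$ enters only the $(1,1)$ entry of $H_i(s)$, so
$$\partial d_i(s)/\partial r_i(s)=-[H_i(s)^{-1}]_{1s}^2 .$$
This is nonzero, because the relevant cofactor is, up to sign, a product of off-diagonal entries. Each $d_i(s)$ thus depends nontrivially on a new variable, and the $d_i(s)$ are algebraically independent.

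Consider an exact rule with $M$ active rounds. Write their factors in chronological order as $I-E'W_kE$, where $W_k$ is a nonzero multiple of the corresponding $D_s$. Let $F_k$ be the field generated over $\mathbb Q$ by the entries of $W_1,\dots,W_k$. The field $F_M$ contains the ratios $d_i(s)/d_1(s)$ for $M$ different values of $s$. Its transcendence degree therefore satisfies
$$\operatorname{trdeg}(F_M/\mathbb Q)\ge M(n-1). \tag{4.2}$$

Let $\mathcal V_0=\mathcal R$ and $\mathcal V_k=(I-E'W_kE)\mathcal V_{k-1}$. The space $\mathcal V_k$ has a basis with entries in $F_k$, and $\mathcal V_M=\{0\}$. By Lemma 3.4, each factor lowers the dimension by at most one. For each $j=1,\dots,m$, there is thus a separate step $k$ at which it falls from $j$ to $j-1$.

At that step, some nonzero $v\in\mathcal V_{k-1}$ satisfies $E'W_kEv=v$. Normalize one of its $j$ coordinates in such a basis to be $1$. Then $\operatorname{trdeg}(F_{k-1}(v)/F_{k-1})\le j-1$. The diagonal $w$ of $W_k$ solves
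$$E'\operatorname{diag}(Ev)\,w=v .$$
By Lemma 3.4 this system has rank $n-1$, so $w$ lies on a line defined over $\mathbb Q(v)$. Consequently $\operatorname{trdeg}(F_k/F_{k-1})\le j$. At every other step this degree is at most $n$. Hence
$$\operatorname{trdeg}(F_M/\mathbb Q)\le Mn-\sum_{j=1}^m(n-j)=Mn-N,$$
and (4.2) gives $M\ge N$.

For the converse, use Lemma 3.4 to choose constant weights with a common ratio $r_i/q_i$ and $\beta>0$. Then $L_s=\kappa_sL_\infty$ with scalars $\kappa_s>0$. For all nearby time-dependent weights, Theorem 3.2 applies to $L_N/\kappa_N,\dots,L_1/\kappa_1$. ∎

This lower bound concerns step-size rules for Algorithm 1. Protocols with freely designed link weights can reach consensus in fewer rounds [3].

## 5. An example with three agents.

On the path with three nodes, the count $N=3$ is sharp for constant weights as well. With a suitable orientation,
$$L_s=\begin{bmatrix}d_1(s)+d_2(s)&-d_2(s)\\-d_2(s)&d_2(s)+d_3(s)\end{bmatrix}.$$

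For any weights, $T=4$ admits an exact rule, possibly with a negative step-size. Let $1/\alpha(0)$ be an eigenvalue of $L_3$, so that $e(1)$ lies on a fixed line $\mathbb Rv$. If $v$ is an eigenvector of $L_2$, the next step removes it. Otherwise $v-\alpha(1)L_2v$ runs through every direction except that of $L_2v$. It can therefore be aligned with one of the two eigendirections of $L_1$, and the third step removes it.

One active round never suffices, because $L_s$ is not scalar. If two factors multiply to zero, transposition shows that the corresponding $L_s$ and $L_{\tilde s}$ commute. This means that $(d_1-d_3)/d_2$ takes the same value at $s$ and $\tilde s$.

That is a nontrivial analytic condition on the weights. Indeed, for identical agents 1 and 2 it reads $d_3(s)/d_3(\tilde s)=d_2(s)/d_2(\tilde s)$. By (2.2), the left side tends to $1$ as $\rho_3\to0$ and to $s/\tilde s$ as $\rho_3\to1$. There are countably many pairs $s\neq\tilde s$, so almost all constant weights require three active rounds, whatever the horizon.

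## 6. Concluding remarks.

Over a sufficiently long horizon, the choice of scalar step-sizes alone makes SHPA satisfy its terminal constraint exactly. The number of communication rounds stays bounded as the horizon grows, and the optimality gap has the best worst-case order among exact rules.

Two questions remain open. When $L_\infty$ has repeated eigenvalues, our proof gives no explicit $T_0$, and we do not know whether the horizon needed for exactness can be bounded in terms of $n$ alone. For constant weights, we have proved the necessity of $n(n-1)/2$ rounds only on the three-node path.

## Appendix A. Proof of Theorem 3.2.

We follow a family of reachable vectors in which some coordinates can be prescribed freely near zero. Each factor adds one such coordinate.

Scale so that $\lambda_m=1$, and use an orthonormal basis in which $L=\operatorname{diag}\{\lambda_j\}$. Let $|\cdot|$ denote the maximum norm and its induced matrix norm. Then
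$$|A_s-L|\le\sqrt m\,(\beta/32)^m\le\tfrac14(\beta/8)^m. \tag{A.1}$$
Write $\mathbb R^S$ for the vectors supported on $S\subseteq\{1,\dots,m\}$. For $\ell\ge1$, an *$(S,\ell)$-patch* is a set
$$\{w+g(w):\ w\in\mathbb R^S,\ |w|\le|g(0)|/(8\ell)\},$$
where $g$ is $\ell$-Lipschitz, takes values in $\mathbb R^{S^c}$, and satisfies $g(0)\ne0$. A patch does not contain $0$, and necessarily $|S|<m$.

**PROPOSITION A.1.** *Let $\mathcal X$ be an $(S,\ell)$-patch, and let $A=L+\Delta$ with $|\Delta|\le\beta/(32\ell)$. Then the set*
$$\{(A-\sigma I)x:\ x\in\mathcal X,\ \sigma\ge\lambda_1/2\}$$
*contains either $0$ or an $(S^+,8\ell/\beta)$-patch with $|S^+|=|S|+1$.*

*Proof.* Nonzero multiples of patches are patches, so we may assume $g_i(0)=|g(0)|=1$ for some $i\notin S$. Let $S^+=S\cup\{i\}$. For $\zeta=(w,z)\in\mathbb R^S\times\mathbb R$, put
$$\|\zeta\|_*=\max\{\ell|w|,\ |z|/\beta\}.$$
On the ball $\|\zeta\|_*\le1/8$, define
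$$x=w+g(w),\qquad \sigma=\lambda_i-z,\qquad y(\zeta)=(A-\sigma I)x .$$
Here $\sigma\ge7\lambda_1/8$, $|x|\le9/8$, and $|A-\sigma I|\le5/4$, while $\zeta\mapsto x$ is 1-Lipschitz. Hence $|y|\le2$ and $y$ is 3-Lipschitz.

The coordinates of $y$ in $S^+$ are
$$\begin{aligned}y_j&=(\lambda_j-\lambda_i)w_j+zw_j+[\Delta x]_j\qquad(j\in S),\\ y_i&=z+z(g_i(w)-1)+[\Delta x]_i .\end{aligned}$$
Write them as $\Gamma\zeta+h(\zeta)$, where the linear map $\Gamma$ consists of the first term in each line. Then $\|\Gamma^{-1}\omega\|_*\le\ell|\omega|/\beta$.

The functions $z/\beta$, $\ell w_j$, and $g_i(w)-1$ are 1-Lipschitz and bounded by $1/8$. The middle terms therefore contribute at most $1/4$ to the Lipschitz constant of $\Gamma^{-1}h$. The terms containing $\Delta$ contribute at most $1/32$. Thus $\Gamma^{-1}h$ is $\frac12$-Lipschitz, and $\|\Gamma^{-1}h(0)\|_*\le1/32$.

For $\omega\in\mathbb R^{S^+}$ with $|\omega|\le\beta/(32\ell)$, the map $\zeta\mapsto\Gamma^{-1}(\omega-h(\zeta))$ is a contraction of the ball into itself, since $\frac1{32}+\frac1{32}+\frac1{16}=\frac18$. Its fixed point $\zeta(\omega)$ is $(2\ell/\beta)$-Lipschitz in $\omega$. Consequently
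$$y(\zeta(\omega))=\omega+g^+(\omega),$$
where $g^+$ vanishes in the coordinates $S^+$ and is $(6\ell/\beta)$-Lipschitz.

If $g^+(0)=0$, we have reached zero. Otherwise put $\ell^+=8\ell/\beta$. Then $|g^+(0)|/(8\ell^+)\le\beta/(32\ell)$, so a restriction of $g^+$ defines the required patch. ∎

Let $\mathcal V\subseteq\mathbb R^m$ be a subspace of dimension $k\ge1$. In a basis matrix of $\mathcal V$, choose a set $S_0$ of $k$ rows whose minor has the largest absolute value. By Cramer's rule, $\mathcal V$ has a basis $v^j$, $j\in S_0$, with $v^j_i=\delta_{ij}$ for $i\in S_0$ and $|v^j|=1$. Fix $i_0\in S_0$ and put $S=S_0\setminus\{i_0\}$. The vectors
$$v^{i_0}+\sum_{j\in S}w_jv^j,\qquad |w|\le1/(8k),$$
form an $(S,k)$-patch in $\mathcal V$.

Apply Proposition A.1 with successive matrices $A_s$. During the first $m-k+1$ applications,
$$\ell\le k(8/\beta)^{m-k}\le(8/\beta)^{m-1},$$
so its hypothesis follows from (A.1). No patch has $|S|=m$, so zero is reached within these applications. Thus a product of at most $m-k+1$ consecutive factors $I-A_s/\sigma_s$, with $\sigma_s\ge\lambda_1/2$, annihilates a nonzero vector of $\mathcal V$.

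Start with $\mathcal V=\mathbb R^m$, replace $\mathcal V$ by its image under this product, and repeat with the next unused matrices. The dimension falls each time, so at most $\sum_{k=1}^m(m-k+1)=N$ factors are used. Set any remaining step-sizes to zero. ∎

## Appendix B. Proof of Theorem 3.3.

The plan is to use intermediate factors to rotate selected matrices $A_s$ exactly into a common eigenbasis. Two devices come from geometric control: enlarging a semigroup by conjugation and limits [5], and passing from density and an interior point to exact reachability [6].

For $a\le b$, let $\mathcal S[a,b]$ be the set of matrices
$$c\,(I-\alpha_bA_b)\cdots(I-\alpha_aA_a),\qquad c\ne0,\quad\alpha_s\in[0,2/\lambda_1]. \tag{B.1}$$
These sets grow with the interval, because zero step-sizes are allowed. Put
$$\mathcal S_a=\bigcup_{b\ge a}\mathcal S[a,b],\qquad \Sigma=\bigcap_a\overline{\mathcal S_a}.$$
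We must show that $0\in\mathcal S_1$.

Since $\Sigma\subseteq\overline{\mathcal S_{b+1}}$, we have $\Sigma\,\mathcal S[a,b]\subseteq\overline{\mathcal S_a}$, and hence $\Sigma\,\overline{\mathcal S_a}\subseteq\overline{\mathcal S_a}$. Thus $\Sigma$ is a closed semigroup containing the scalar matrices. For the same reason, along any subsequence $s\to\infty$,
$$X_s\in\Sigma,\quad\sigma_s\ge\lambda_1/2,\quad X_s(A_s-\sigma_sI)\to Y\quad\Longrightarrow\quad Y\in\Sigma. \tag{B.2}$$

Let $H$ consist of the invertible $X$ with $X,X^{-1}\in\Sigma$, and let $K$ consist of its orthogonal elements. Both are closed subgroups of $GL_m(\mathbb R)$, hence embedded Lie subgroups.

Let $\mathcal P$ be the set of orthogonal projections $p$ such that $I+\tau p\in\Sigma$ for all real $\tau$. This set is closed, contains $I$, and is invariant under conjugation by $K$. It also contains sums of mutually orthogonal members.

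A *frame* is a list of mutually orthogonal nonzero members of $\mathcal P$ with sum $I$. Every sequence of frames has a subsequence converging to a frame. Let $\mathcal D$ be the set of matrices $\sum_jc_jp_j$, where $(p_j)$ is a frame and the $c_j$ are real. Then $\mathcal D$ is closed and invariant under conjugation by $K$. The identity
$$\sum_jc_jp_j=\prod_j\big(I+(c_j-1)p_j\big)$$
shows that $\mathcal D\subseteq\Sigma$. In particular, invertible members of $\mathcal D$ lie in $H$.

**PROPOSITION B.1.** *Let $f\in\mathcal P$, and let $B=fBf$ be symmetric, with spectral decomposition $\sum_{j=1}^kb_jp_j$ on the range of $f$. If $B-zf+I-f\in\Sigma$ for all $z$ in a neighborhood of $\{b_1,\dots,b_k\}$, then every $p_j$ lies in $\mathcal P$.*

*Proof.* Multiplying $k$ such matrices gives
$$I-f+\sum_j\Big(\prod_l(b_j-z_l)\Big)p_j\in\Sigma .$$
The coefficient vector vanishes at $(z_l)=(b_l)$, and its Jacobian there is diagonal and invertible. Thus $I-f+\sum_jc_jp_j\in\Sigma$ for all small $c$. Multiplication by $I-f+\tau f$ extends this to all $c$. ∎

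Taking $f=I$ and $B=L$, and using (B.2), we obtain $L\in\mathcal D$.

**PROPOSITION B.2.** *If frames $(p_j(s))$ converge to $(p_j)$, then for large $s$ there are $U_s\in K$ with $U_s\to I$ and $U_sp_j(s)U_s'=p_j$ for all $j$.*

*Proof.* If $p,f\in\mathcal P$ are close, then $W=(I-2p)(I-2f)\in K$ is close to $I$. Hence $X=\frac12\log W$ belongs to the Lie algebra of $K$. Conjugation by $I-2f$ inverts $W$ and so negates $X$. Therefore
$$\exp(X)(I-2f)\exp(-X)=W(I-2f)=I-2p .$$
Moreover, $\exp(X)$ fixes $\ker p\cap\ker f$ pointwise. Use this construction to align the members of the frame one at a time. Each rotation tends to $I$ and fixes the ranges of the members already aligned. ∎

The central step shows that the matrices $A_s$, and not only their limit, eventually belong to $\mathcal D$.

**PROPOSITION B.3.** *$A_s\in\mathcal D$ for all sufficiently large $s$.*

*Proof.* The distance $\eta_s$ from $A_s$ to $\mathcal D$ tends to zero. Suppose that it is positive along a subsequence. All limits below are taken along further subsequences.

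Choose nearest points $\sum_jc_j(s)p_j(s)$ in $\mathcal D$. We may assume that their frames converge to $(p_j)$, and that every ratio $(c_i(s)-c_j(s))/\eta_s$ converges in $[-\infty,\infty]$. Group together the indices for which this limit is finite. Let $f_a$ be the sum of the $p_j$ in group $a$, and let $\sigma_a=\sigma_a(s)$ be the coefficient $c_j(s)$ of a fixed member of that group. With $U_s$ from Proposition B.2,
$$\tilde A_s:=U_sA_sU_s'=\Lambda_s+\eta_sC_s,\qquad\Lambda_s=\sum_a\sigma_af_a,$$
where $C_s$ is symmetric and bounded, and $\eta_s/(\sigma_b-\sigma_a)\to0$ for $a\ne b$. We may assume $C_s\to C$. Put $C_{ab}=f_aCf_b$.

Fix $a$ and $z\in\mathbb R$, and let
$$X_s=\eta_s^{-1}f_a+\sum_{b\ne a}(\sigma_b-\sigma_a)^{-1}f_b\in\mathcal D .$$
Then
$$X_sU_s\big(A_s-(\sigma_a+\eta_sz)I\big)=X_s\big(\tilde A_s-(\sigma_a+\eta_sz)I\big)U_s\ \longrightarrow\ I-f_a+f_a(C-zI).$$
The number $\sigma_a$ is an eigenvalue of a matrix tending to $L$, so the shifts eventually exceed $\lambda_1/2$. By (B.2), the limit lies in $\Sigma$.

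Conjugate this limit by $f_a+\sum_{b\ne a}\tau_b^{-1}f_b\in H$. Since $\Sigma$ is closed, we obtain, for all real $\tau_b$ including zero,
$$Y(z)+\sum_{b\ne a}\tau_bC_{ab}\in\Sigma,\qquad Y(z):=I-f_a+C_{aa}-zf_a. \tag{B.3}$$

First take all $\tau_b=0$. Proposition B.1 places the spectral projections of $C_{aa}$ on the range of $f_a$ in $\mathcal P$. Since this holds for every $a$,
$$B_s:=\Lambda_s+\eta_s\sum_aC_{aa}\in\mathcal D .$$
It also follows that $Y(z)\in\mathcal D$, so $Y(z)\in H$ for large $z$. Multiplying (B.3) on the right by $Y(z)^{-1}$ gives
$$\exp(\tau C_{ab})=I+\tau C_{ab}\in\Sigma\qquad(a\ne b,\ \tau\in\mathbb R).$$
Each such $C_{ab}$ thus lies in the Lie algebra of $H$. So does the skew-symmetric matrix
$$\Omega_s=\sum_{a\ne b}\frac{\eta_s}{\sigma_b-\sigma_a}\,C_{ab},$$
and hence $\exp(\Omega_s)\in K$.

We have $\Omega_s\to0$ and $\Omega_s\Lambda_s-\Lambda_s\Omega_s=\eta_s\sum_{a\ne b}C_{ab}$. Expansion in iterated commutators gives
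$$\exp(\Omega_s)B_s\exp(-\Omega_s)=\Lambda_s+\eta_sC+O(\eta_s\|\Omega_s\|)=\tilde A_s+o(\eta_s).$$
The left side belongs to $\mathcal D$. But $\tilde A_s$ has distance $\eta_s$ from $\mathcal D$, by invariance under $K$. This is a contradiction. ∎

**PROPOSITION B.4.** *For all sufficiently large $a$, every $h\in H$ has a neighborhood in $H$ that is contained in some $\mathcal S[a,b]$.*

*Proof.* Take $a$ so that $A_s\in\mathcal D$ for $s\ge a$. Every invertible member of $\mathcal S_a$ then lies in $H$.

Let $\pi_b$ be the polynomial map (B.1), with all real parameters allowed, and let $Z_b$ be the real Zariski closure of its image. We use two standard facts [2]. The set $Z_b$ is irreducible, with dimension equal to the generic rank of $\pi_b$. A proper algebraic subset of an irreducible algebraic set has smaller dimension.

The increasing sequence $Z_b$ therefore stabilizes, say at $b_0$. Since $H\subseteq\overline{\mathcal S_a}\subseteq Z_{b_0}$, the generic rank of $\pi_{b_0}$ is at least $\dim H$. Choose an interior point of the parameter set in (B.1) at which this rank is attained and the product is invertible. Near that point, $\pi_{b_0}$ maps into $H$ and is thus a submersion to $H$. Hence $\mathcal S[a,b_0]$ contains a nonempty open subset $\mathcal U$ of $H$.

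The invertible members of $\mathcal S_{b_0+1}$ form a dense subset of $H$. Choose one, say $X\in\mathcal S[b_0+1,b]$, in the open set $h\,\mathcal U^{-1}$. Then $h\in X\mathcal U\subseteq\mathcal S[a,b]$. ∎

To finish the proof, use Propositions B.3 and B.2 to find a subsequence, a frame $(p_1,\dots,p_k)$, and $U_s\to I$ in $K$ such that
$$U_sA_sU_s'=\sum_{j=1}^kc_j(s)p_j,\qquad c_j(s)\ge\lambda_1/2 .$$
Choose a large $s_1$ in this subsequence. Given $s_j$, apply Proposition B.4 with $a=s_j+1$ and $h=U_{s_j}$. Since $U_s\to I$, every sufficiently late choice of $s_{j+1}$ in the subsequence satisfies
$$U_{s_{j+1}}'U_{s_j}\in\mathcal S[s_j+1,s_{j+1}-1].$$
With $F_j=I-A_{s_j}/c_j(s_j)$, the set $\mathcal S_1$ therefore contains
$$F_k\,(U_{s_k}'U_{s_{k-1}})\,F_{k-1}\cdots(U_{s_2}'U_{s_1})\,F_1=U_{s_k}'\Big(\prod_{j=1}^kU_{s_j}F_jU_{s_j}'\Big)U_{s_1}.$$
The factors in the last product commute, and the $j$th vanishes on the range of $p_j$. The product is zero. ∎
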